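\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{A Single Two-User Multiple-Access Channel Whose\\ Reliability Function Is Uncomputable Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
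We construct one two-user discrete memoryless multiple-access channel, with rational transition probabilities, whose reliability function for average error probability is not computable. Along a segment of the sum-rate face of its capacity region, the best error exponent at distance $\delta$ below the sum capacity is at least $\delta$ on one side of a threshold rate, and of order $\delta^2$ on the other side. The threshold encodes the halting problem. Consequently, no algorithm approximates the reliability function of this channel within a constant factor at all rational rate pairs near the face, and no computable sequence of upper bounds converges to it. The proof uses the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. The alphabets of the channel are finite but very large, and some transition probabilities are zero.
\end{abstract}

\section{Introduction}

How fast can the average probability of error be made to decay when two separate senders share a channel? A two-user discrete memoryless multiple-access channel (MAC) is a stochastic matrix $W:\X\times\Y\to\Z$ on finite alphabets, acting on sequences by
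\[
W^n(\bz|\bx,\by)=\prod_{t=1}^n W(z_t|x_t,y_t).
\]
Ahlswede~\cite{Ahlswede} and Liao~\cite{Liao} found its capacity region, which consists of the nonnegative rate pairs with
\[
R_X\le I(X\wedge Z|YU),\qquad R_Y\le I(Y\wedge Z|XU),\qquad R_X+R_Y\le I(XY\wedge Z|U)
\]
for some $X,Y$ that are independent given a time-sharing variable $U$. This region can be computed to any accuracy. In its interior the error probability decays exponentially. The best exponent $E(R_X,R_Y)$ is called the reliability function.

For a single sender, the random coding and sphere packing bounds agree between the critical rate and capacity, and so determine the reliability function there~\cite{GallagerBook}. At low rates the random coding bound is improved by expurgation, that is, by discarding the worst codewords.

For the MAC, lower bounds on $E$ were given by Slepian and Wolf~\cite{SW}, Gallager~\cite{Gallager85}, Pokorny and Wallmeier~\cite{PW}, and Liu and Hughes~\cite{LH}. Upper bounds were given by Haroutunian~\cite{Haroutunian} and by Nazari, Pradhan and Anastasopoulos~\cite{NPA}. A difficulty peculiar to the MAC is that some \emph{pairs} of codewords have an unfavourable joint type. Such pairs cannot simply be discarded, since the code must remain a product of two codebooks. Nazari, Anastasopoulos and Pradhan~\cite{NAP}, whose paper is our starting point, showed that the worst pairs can be removed by discarding codewords of one user. Haim, Kochman and Erez~\cite{HKE} obtained further gains on additive and nearly additive channels with linear codes. Recently, Yavas and Tan~\cite{YT} determined the second-order weighted sum rate of a broad class of MACs. They also found channels on which it helps to correlate each user's symbols within pairs of channel uses, the correlations of the two users cancelling at the output.

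These works leave open how far the unfavourable pairs can be suppressed by the best code, and whether $E$ has a formula, at least near capacity. We show that in general there is no computable answer. We construct a fixed MAC with integer sum capacity $C$, an integer $R_0$, and a threshold $R^*\in(R_0,R_0+1)$ such that, as $\delta\downarrow0$ with $R_X$ fixed,
\[
E(R_X,\,C-R_X-\delta)\quad
\begin{cases}
\ \ge\delta, & R_0\le R_X<R^*,\\
\ =\Theta(\delta^2), & R^*<R_X\le R_0+1.
\end{cases}
\]
Below the threshold, the unfavourable pairs can be avoided. Above it, they cannot. The number $R^*$ encodes the halting problem, and it follows that $E$ cannot be computed even within a constant factor.

A small example shows the mechanism. Let $X,Y\in\{\pm1\}$, and let $Z$ equal $X$ or $Y$ according to a fair coin. There is one bit of noise when $X\ne Y$ and none otherwise. Suppose the channel uses are paired, the first user repeats its symbol within each pair, and the second user negates its symbol. The output is still uniform, but every pair of codewords now suffers exactly the same amount of noise. This is an extreme case of the cancellation observed in~\cite{YT}. In our channel each symbol has many such components. We prove that pairing them is essentially the \emph{only} way to remove the fluctuation of the noise, and that the pairings must form a graph obeying prescribed local rules. The rate available to the first user is then governed by the largest density of marked vertices in such a graph.

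To make this density uncomputable, we combine two known theorems: the undecidability theorem behind the refutation of the Aldous--Lyons conjecture~\cite{BCLV,BCV}, which builds on~\cite{MIP}, and the simulation of effective subshifts by tilings~\cite{DRS,AS}, which builds on~\cite{Hochman}. Related work includes the following. Leditzky, Alhejji, Levin and Smith~\cite{LALS} encoded nonlocal games in MACs and proved that computing the capacity region is NP-hard. Boche and Deppe~\cite{BD} proved noncomputability results for the single-user reliability function, with the channel as part of the input. Uncomputability theorems have also appeared for quantum capacity~\cite{QC} and for the capacity of Gaussian networks~\cite{GN}. In our result the channel is fixed, its capacity region is computable, and the only input to the problem is a rational rate pair.

Section~2 fixes notation and states the results we quote. Section~3 contains the construction and all proofs.

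\section{Preliminaries}

Logarithms and information quantities are to base $2$, except for $\ln$.

\begin{definition}
An $(n,M_X,M_Y)$ code consists of codewords $\bx_1,\dots,\bx_{M_X}\in\X^n$ and $\by_1,\dots,\by_{M_Y}\in\Y^n$, and disjoint decoding sets $D_{ij}\subset\Z^n$. Its average error probability is
\[
P_e=\frac1{M_XM_Y}\sum_{i,j}W^n(D_{ij}^c|\bx_i,\by_j).
\]
Let $P_e^*(n)$ be the least $P_e$ among codes with $M_X\ge2^{nR_X}$ and $M_Y\ge2^{nR_Y}$. The reliability function is $E(R_X,R_Y)=\limsup_n-\frac1n\log P_e^*(n)$.
\end{definition}

All our bounds hold equally with $\liminf$. A function $f$ of rational arguments, with values in $[0,\infty]$, is \emph{upper semicomputable} if an algorithm can enumerate the pairs $(x,q)$ with $q$ rational and $f(x)<q$. The same term applies to a single real number. The infimum of a computable sequence of functions is upper semicomputable.

We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and use the following standard facts.
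\begin{itemize}
\item[(M1)] $\|AB\|_1\le\|A\|_2\|B\|_2$ and $\|A\|_1\le\sqrt{\operatorname{rank}A}\,\|A\|_2$. For random vectors, $\|\Ex\,\xi\eta^{\mathsf T}\|_1\le(\Ex|\xi|^2\,\Ex|\eta|^2)^{1/2}$.
\item[(M2)] If a set of positions has at most $k$ members in each row and each column, then the sum of $|A_{ij}|$ over it is at most $k\|A\|_1$. (A matrix of signs supported on this set has operator norm at most $k$.)
\item[(M3)] $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for positive semidefinite $A,B$~\cite{PS}.
\end{itemize}
We also use Marton's inequality~\cite{Marton}: if $Q$ is a product distribution on sequences of length $n$, then any $P$ can be coupled with $Q$ so that the expected Hamming distance is at most $\sqrt{nD(P\|Q)}$.

An \emph{action} of a finite set of generators assigns to each generator a permutation of a finite nonempty set $\Omega$. Every word $u$ in the generators and their inverses then acts on $\Omega$.

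\begin{fact}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 1.1]{BCV}}]\label{sofic}
Given $m\ge1$, an algorithm produces generators $s_0,\dots,s_{N_m-1}$ and a Boolean combination $\varphi_m(\omega)$ of statements $u\omega=\omega$ with the following property. The $m$-th Turing machine halts if and only if there are actions in which $\varphi_m$ fails at an arbitrarily small fraction of the points.
\end{fact}

In the language of~\cite{BCLV}, $\varphi_m$ is the conjunction of the challenges of positive probability in a subgroup test, whose sofic value is $1$ exactly when the machine halts.

A set of two-sided sequences over a finite alphabet is an \emph{effective subshift} if it is defined by a recursively enumerable list of forbidden words.

\begin{fact}[\cite{DRS,AS}]\label{wang}
For every effective subshift $\mathcal S$ there are a finite set of Wang tiles and a map from these tiles to letters, such that the images of the tilings of $\mathbb Z^2$ are exactly the arrays whose rows all equal one and the same element of $\mathcal S$.
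\end{fact}

\begin{definition}
A \emph{rule system} consists of finite sets of generators and labels and two formulas, the \emph{rule} and the \emph{mark}. Each formula is a Boolean combination of statements ``$u\omega=\omega$'' and ``$u\omega$ has label $l$''. A \emph{structure} is an action with a labelling of its points. The \emph{value} of the system is the supremum of the limiting fraction of marked points, over sequences of structures in which the fraction of points violating the rule tends to zero.
\end{definition}

Along a sequence of objects of size $n$, ``almost all'' means all but $o(n)$. If a property holds at almost all points of a structure, then for every fixed radius it holds throughout the ball of that radius around almost all points.

\section{Main result}

Lemma~\ref{rules} gives one rule system with an uncomputable value, and Lemma~\ref{tiles} converts it into conditions on triangles in a graph. We then define the channel. Lemma~\ref{direct} turns graphs into codes. Lemmas~\ref{tight} and~\ref{rigid} go the other way: they recover a graph from any code near capacity whose noise fluctuates little. Lemma~\ref{converse} converts fluctuation into error probability. The two theorems follow.

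\begin{lemma}\label{rules}
There are a rule system and a computable sequence of positive reals $\gamma_m$ such that the value of the system is
\[
\gamma=\sum_{m:\ \text{machine $m$ halts}}\gamma_m\ \in(0,1).
\]
\end{lemma}

\begin{proof}
\step{Three generators.} Substitute $s_i=g_2^{-i}g_1g_2^{i}$ in $\varphi_m$, and let $\psi_m(\omega)$ be the formula
\[
g_3\omega=\omega\ \Longrightarrow\ \varphi_m(\omega)\ \text{and}\ \bigwedge_{0\le i<N_m}(g_3s_i\omega=s_i\omega)\ \text{and}\ \bigwedge_{0<j<N_m}(g_3g_2^j\omega\ne g_2^j\omega).
\]
An action of the $s_i$ on $\Omega$ gives an action of $g_1,g_2,g_3$ on $\Omega\times\mathbb Z_{N_m}\times\mathbb Z_2$. On the layer with middle coordinate $j$, the generator $g_1$ applies $s_j$, $g_2$ increases $j$ by one, and $g_3$ flips the last coordinate unless $j=0$. Hence, if machine $m$ halts, $\psi_m$ can be satisfied outside an arbitrarily small fraction of points, with $g_3$ fixing a fraction $1/N_m$. For any $m$, it can be satisfied everywhere with $g_3$ fixing nothing.

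\step{A subshift of programs.} Put $\psi_m$ in conjunctive normal form. Encode a literal $u\omega=\omega$ or $u\omega\ne\omega$ by the letters of $u$ in order of application, followed by the letter $=$ or $\ne$. End each clause with a semicolon. Let $P_m$ be this encoding, preceded by $\#\,{*}^m$ and followed by a blank $\square$.

Let $B_0=\square$, and let $B_m$ consist of $2^m|P_m|$ copies of $B_{m-1}$ followed by $P_m$. For $m\le k$, let $f_{m,k}$ be the number of copies of $P_m$ in $B_k$, divided by $|B_k|$. For $k>m$ we have $f_{m,k}=f_{m,k-1}(1-|P_k|/|B_k|)$ and $|P_k|/|B_k|\le2^{-k}$. So $f_{m,k}$ decreases to a positive limit $f_m$, computable uniformly in $m$. Put $\gamma_m=f_m/N_m$. Since $|P_m|\ge2$, we have $\sum_m\gamma_m\le1/2$.

Let $\mathcal S$ be the effective subshift in which every finite subword satisfies two conditions. First, if it begins with $\#$, then it is a prefix of some $P_m$ or has some $P_m$ as a prefix. Second, if it has length $L$, then for all $m\le k$ it contains at most $f_{m,k}(L+2|B_k|)$ copies of $P_m$. The limit of the words $B_k$, preceded by blanks, lies in $\mathcal S$, because for each $k$ it is a concatenation of blanks, copies of $B_k$, and programs of index above $k$.

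\step{The system.} The generators are $h,v,q,g_1,g_2,g_3$. A label consists of a Wang tile, given by Fact~\ref{wang} for $\mathcal S$, and a flag bit. Let $\sigma(\omega)$ be the letter of the Wang tile at $\omega$, and let $\mathcal G=\{g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}\}$. The rule is the conjunction of the following.
\begin{enumerate}
\item $hv\omega=vh\omega$. The Wang tiles at $\omega,h\omega$ match horizontally, and those at $\omega,v\omega$ match vertically.
\item For $g\in\mathcal G$, $\sigma(g\omega)=\sigma(\omega)$. If $\sigma(\omega)\ne\square$, then also $hg\omega=gh\omega$.
\item If $\sigma(\omega)=g\in\mathcal G$, then $qh\omega=hgq\omega$, and $h\omega$ has the same flag as $\omega$. If $\sigma(\omega)\notin\mathcal G$, then $qh\omega=h\omega$.
\item If $\sigma(\omega)$ is $=$ (respectively $\ne$), the flag of $h\omega$ is set exactly when that of $\omega$ is set or $q\omega=\omega$ (respectively $q\omega\ne\omega$). For the other letters outside $\mathcal G$, the flag of $h\omega$ is clear.
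\item If $\sigma(\omega)$ is a semicolon, the flag of $\omega$ is set.
\end{enumerate}
A point is marked if $\sigma(\omega)=\#$ and $g_3\omega=\omega$.

\step{The value is at least $\gamma$.} Fix $k$ and put $L=|B_k|$. For each $m\le k$ choose an action as in the first paragraph, with $\psi_m$ failing on a fraction at most $1/k$, and with $g_3$ fixing a fraction $1/N_m$ if machine $m$ halts. By taking disjoint copies, let all these actions be on one set $\Phi$.

On $\mathbb Z_L^2\times\Phi$, let $h,v$ be the two shifts, and copy the Wang tiles from an $L\times L$ patch whose rows read $B_k$. Over a cell in a copy of $P_m$, let the $g_i$ act on $\Phi$ by the $m$-th action; elsewhere let them act trivially. Over each cell, let $q$ act as the word formed by the maximal run of letters of $\mathcal G$ just before that cell. Define the flags by 3 and 4. Then only the matching conditions at the seams and condition 5 can fail, on a fraction $O(1/L)+1/k$ of the points. The marked fraction is at least the sum of $\gamma_m$ over the halting $m\le k$. Let $k\to\infty$.

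\step{The value is at most $\gamma$.} Take a sequence of structures in which almost all points obey the rule. Say that $\omega$ \emph{reads} the word $\sigma(\omega)\sigma(h\omega)\sigma(h^2\omega)\cdots$. By 1, almost every point is the centre of a valid Wang patch of any fixed size. By compactness, for each fixed $L$, the first $L$ letters read by almost every point form a subword of an element of $\mathcal S$. Let $\Omega_m$ be the set of points that read $P_m$. Averaging the second condition on $\mathcal S$, and letting $L$ and then $k$ grow, shows that $\Omega_m$ has density at most $f_m+o(1)$.

Suppose $\omega\in\Omega_m$ and the rule holds on a large enough ball around $\omega$. By 2 and induction on $t<|P_m|$, we have $h^tu\omega=uh^t\omega$ for all words $u$ over $\mathcal G$ up to any prescribed length. In particular $u\omega\in\Omega_m$. By 3, $qh^t\omega=h^tu\omega$, where $u$ is the part of the current literal read so far. Conditions 4 and 5 then say that $\psi_m(\omega)$ holds.

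Let $A_m$ be the set of marked points of $\Omega_m$. Up to $o(|\Omega|)$ points, the sets $g_2^jA_m$, $0\le j<N_m$, are disjoint subsets of $\Omega_m$, and $A_m$ is invariant under each $s_i$. So $A_m$ has density at most $\gamma_m+o(1)$. If its density is bounded away from zero along a subsequence, we may change each $s_i$ at $o(|A_m|)$ points to obtain an action on $A_m$ in which $\varphi_m$ holds almost everywhere. Machine $m$ then halts, by Fact~\ref{sofic}.

Finally, almost every marked point outside $\Omega_1\cup\dots\cup\Omega_k$ reads $\#\,{*}^{k+1}$, and such points have density at most $1/(k+2)$. Let $k\to\infty$.
\end{proof}

The channel will be able to check only that certain paths of length three are closed. We therefore need a normal form.

\begin{definition}
A \emph{tile set} consists of finite sets of \emph{colours} and \emph{tiles}, each with a \emph{phase} in $\mathbb Z_3$. Each colour has its own finite nonempty set of \emph{slots}. A tile of phase $p$ has a set of outgoing colours of phase $p$ and a set of incoming colours of phase $p-1$; these are its \emph{ports}. It also has a bijection between the slots of its incoming colours and those of its outgoing colours. The resulting pairs (in-slot, out-slot) are its \emph{wires}, and their number is a positive multiple of three. Some tiles are \emph{marked}.

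A \emph{model} of size $n$ assigns a tile to each vertex $t\in\{1,\dots,n\}$ and has coloured directed edges. An edge of colour $c$ goes from a vertex where $c$ is outgoing to one where $c$ is incoming. Each vertex meets at most one edge of each colour. Suppose a wire $\alpha$ at $t$ has out-slot $s$, and an edge with the colour of $s$ goes from $t$ to $j$. The \emph{successor} $\alpha^+$ is then the wire at $j$ with in-slot $s$. If $\alpha^{+++}=\alpha$, the three wires form a \emph{triangle}. A vertex is \emph{bad} if one of its wires lies in no triangle.

The \emph{value} of the tile set is the supremum of the limiting fraction of marked vertices, over sequences of models whose fraction of bad vertices tends to zero.
\end{definition}

\begin{lemma}\label{tiles}
There is a tile set with value $\gamma$.
\end{lemma}

\begin{proof}
Take the system of Lemma~\ref{rules}. Let $U$ be a ball in the free group on its generators that contains the generators and all words in its formulas. Enlarge each label by a bit $\beta_u$ and a symbol $\kappa_u\in\{1,2,3\}$ for every $u\in U$. In both formulas replace ``$u\omega=\omega$'' by ``$\beta_u(\omega)=1$''. Add to the rule the conditions
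\begin{equation}\label{extra}
\beta_u(u^{-1}\omega)=\beta_u(\omega),\qquad \beta_u(\omega)=0\ \Longrightarrow\ \kappa_u(u\omega)\ne\kappa_u(\omega).
\end{equation}
The new formulas depend only on the \emph{view} from $\omega$, the function $V$ that sends $u\in U$ to the enlarged label of $u\omega$.

We use two kinds of \emph{relations} $\mathbf u=(u_0,u_1,u_2)$. Every triple in $U^3$ with $u_2u_1u_0=1$ is a relation that is always \emph{active}. For every $u\in U$ there is a further relation $(u,1,1)$, active at the labels with $\beta_u=1$.

A colour of phase $p$ is a tuple $(p,u,l,l')$ with $u\in U$ and enlarged labels $l,l'$. Its slots are indexed by the pairs $(\mathbf u,i)$ with $\mathbf u$ active at $l$ and $u_i=u$. The relation $(u,u^{-1},1)$ supplies at least one. A tile is a pair $(p,V)$ with $V$ obeying the new rule, and it is marked if $V$ satisfies the new mark. For each $u\in U$ it has the outgoing colour $(p,u,V(1),V(u))$ and the incoming colour $(p-1,u,V(u^{-1}),V(1))$. For each $\mathbf u$ active at $V(1)$ and each $i\in\mathbb Z_3$, it has a wire from the in-slot $(\mathbf u,i-1)$ to the out-slot $(\mathbf u,i)$. By the first condition in \eqref{extra}, these wires use every slot exactly once.

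Given a structure, set the bits $\beta_u$ truthfully, and let $\kappa_u$ be a proper $3$-colouring of the nontrivial cycles of $u$. Take the vertices $(\omega,p)$ with $\omega$ obeying the rule, and the edges $(\omega,p)\to(u\omega,p+1)$ between them. A vertex is bad only if it is within bounded distance of a violation. So the value of the tile set is at least $\gamma$.

Conversely, take models with $o(n)$ bad vertices. Extend the edges belonging to $u$ to a permutation $\pi_u$ of the vertices. Almost everywhere, $\pi_{u_2}\pi_{u_1}\pi_{u_0}=\mathrm{id}$ whenever $u_2u_1u_0=1$. The triples $(1,1,1)$, $(u,u^{-1},1)$ and $(u,1,u^{-1})$ show that, almost everywhere, $\pi_1^3=\mathrm{id}$ and $\pi_1$ commutes with every $\pi_u$. Let each generator $g$ act as $\pi_1^{-1}\pi_g$. By induction on length, each $u\in U$ then acts almost everywhere as $\pi_1^{-1}\pi_u$.

Label a vertex carrying $(p,V)$ by $V(1)$. The edge colours show that, almost everywhere, $\pi_1$ preserves labels and $V$ is the true view. For almost every $\omega$, the relation $(u,1,1)$ gives $u\omega=\omega$ when $\beta_u(\omega)=1$, and \eqref{extra} gives $u\omega\ne\omega$ otherwise. Thus the original rule holds, and the marks agree, almost everywhere. So the value is at most $\gamma$.
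\end{proof}

We now fix this tile set and define the channel. The \emph{features} of a colour $c$ are its slots and two extra symbols $c',c''$. The features of a tile are those of its ports. Let tile $\ell$ have $F_\ell$ features and $K_\ell$ wires; $F_\ell$ is even and at least $6$. Choose an integer $R_0$ and integers $L_\ell\ge0$ such that
\begin{equation}\label{count}
\frac{F_\ell}2+\frac{K_\ell}3+L_\ell=R_0+1\{\ell\text{ is marked}\}\qquad\text{for all }\ell.
\end{equation}
Put
\[
N=\max_\ell(F_\ell+K_\ell+L_\ell),\qquad C=N+2,\qquad R^*=R_0+\gamma .
\]
Then $R_0\ge3$ and $C\ge R_0+5\ge8$.

An input $x\in\X$ consists of a tile $\ell$, a sign $x_e\in\{\pm1\}$ for each feature $e$ of $\ell$, a sign $w_\alpha$ for each wire $\alpha$ of $\ell$, and $L_\ell$ spare signs. Let $\iota(x)\in\{\pm1\}^N$ list all these signs, padded with ones. An input $y\in\Y$ consists of a tile, a sign $y_e$ for each of its features, a vector $y'\in\{\pm1\}^N$, and an element $y''\in\mathbb Z_{4G_0}$, where $G_0$ is chosen below.

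Suppose $x$ and $y$ have the same tile. For a slot $s$ of a port $c$, put $\tau_s=x_{c'}x_{c''}y_s$. The \emph{tests} of the tile are the following functions of $(x,y)$:
\begin{align*}
a_e&=\tfrac12(x_e+y_e) &&\text{for each feature }e,\\
a_{ef}&=a_ea_f &&\text{for each pair of distinct features }e,f,\\
\theta_s&=\tfrac12\,x_{c'}x_{c''}x_s(1+y_{c'}) &&\text{for each slot $s$ of each port }c,\\
\chi_\alpha&=\tfrac14\big(w_\alpha+2\tau_s+\tfrac12\tau_{s'}\big) &&\text{for each wire $\alpha$, with out-slot $s$ and in-slot }s'.
\end{align*}
Their values are multiples of $1/8$ in $[-1,1]$. Pad the lists with zero functions so that every tile has the same number $T$ of tests $O_1,\dots,O_T$.

Give the features of all colours distinct positive integers $n_e$, so large that the numbers $\lambda_e=\log(1+1/n_e)$ sum to at most $1/(8T)$. Put
\[
G_0=8\prod_e n_e(n_e+1),\qquad G(x,y)=G_0\,2^{-\sum_e\lambda_ex_ey_e},
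\]
where the product is over all features and the sum is over those of the common tile. Then $G(x,y)$ is a multiple of $8$ and at most $2G_0$.

\begin{definition}\label{channel}
The output of the channel $W$ is $z=(r,b,z',z'')\in\Z=\{1,\dots,T\}\times\{\pm1\}\times\{\pm1\}^N\times\mathbb Z_{4G_0}$. If the tiles of $x$ and $y$ differ, $z$ is uniform. Otherwise:
\begin{itemize}
\item $r$ is uniform, and given $r$, the sign $b$ has mean $O_r(x,y)$;
\item $z'$ is the coordinatewise product of $\iota(x)$ and $y'$;
\item given $(r,b)$, the difference $z''-y''$ is uniform on $\{0,1,\dots,(1+bO_r(x,y))G(x,y)-1\}$.
\end{itemize}
\end{definition}

When the tiles agree, every possible output has probability $1/(2TG(x,y))$. Thus $W$ is rational, and
\begin{equation}\label{flat}
W^n(\bz|\bx,\by)\in\big\{0,\ 2^{S(\bx,\by)}|\Z|^{-n}\big\},\qquad S(\bx,\by)=\sum_{t=1}^n d(x_t,y_t),
\end{equation}
where $d(x,y)=C+\sum_e\lambda_ex_ey_e$ if the tiles agree, and $d(x,y)=0$ otherwise. From here on, constants implied by $O(\cdot)$ depend only on $W$.

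\begin{lemma}\label{direct}
Let $R_0\le R_X\le R_0+1$, $0<\delta\le1$ and $R_Y=C-R_X-\delta$. Then $E(R_X,R_Y)\ge\delta^2/8$. If $R_X<R^*$, then $E(R_X,R_Y)\ge\delta$.
\end{lemma}

\begin{proof}
A model of size $n$ defines independent random inputs $\bX,\bY$ as follows. At time $t$ both users use the tile of vertex $t$. For each edge and each feature $e$ of its colour, the signs $x_e$ at the two ends are equal, and the signs $y_e$ are opposite. The three wires of a triangle carry equal signs. Subject to these constraints, everything is uniform. By \eqref{count}, $\bX$ is uniform on a set $\mathcal A$, where $\log|\mathcal A|$ is at least $nR_0$ plus the number of marked vertices.

We claim that $\Ex\prod_t O_{r_t}(X_t,Y_t)=0$, where $t$ ranges over any nonempty set of vertices that are not bad, and one test is chosen at each. Call the functions $a_e,a_{ef},\theta_s,\tau_s$ that involve a single port \emph{port factors}. After the wire tests are expanded, each term of the product contains at most one port factor at each end of each edge. The variables of different edges, and the signs of different triangles, are independent.

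Every port factor has mean zero, and distinct factors of a port have no monomial in common. Hence, for factors $\phi,\phi'$ at the two ends of an edge, $\Ex\,\phi(x,y)\phi'(x,-y)=0$ unless $\phi=\phi'$. For $\phi=\phi'$, the identities $(x_e+y_e)(x_e-y_e)=0$ and $(1+y_{c'})(1-y_{c'})=0$ give zero again, except that $\tau_s$ gives $-1$. So the expectation vanishes unless all chosen tests are wire tests.

If they all are, the surviving terms pair each $\tau_s$ with the same $\tau_s$ across an edge, and the expectation factors over triangles. A triangle with one or three chosen wires contributes zero, since each surviving term contains its sign $w$ an odd number of times. A triangle with two chosen wires contributes a multiple of $1-2\cdot\frac12=0$. This proves the claim.

Suppose the model has $k$ bad vertices. By the claim, the pairs $(r_t,b_t)$ at the other vertices are independent and uniform. The components $z',z''$ are uniform and independent of $\bX$ and of all the $(r_t,b_t)$, because $y',y''$ are uniform. Therefore
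\begin{equation}\label{outputs}
P_{\bZ}(\bz)\le2^k|\Z|^{-n},\qquad P_{\bZ|\bX}(\bz|\bx)\le2^n|\Z|^{-n}.
\end{equation}
Moreover $S(\bX,\bY)\ge nC-k$ always, since the terms $\lambda_ex_ey_e$ cancel along each edge.

Assume $|\mathcal A|\ge M_X=\lceil2^{nR_X}\rceil$. Draw $M_X$ codewords from $\mathcal A$ without replacement, and $M_Y=\lceil2^{nR_Y}\rceil$ codewords as independent copies of $\bY$. Fix $\sigma>0$, and decode to the unique pair with $W^n(\bz|\bx_i,\by_j)>0$ and $S(\bx_i,\by_j)\ge n(C-\sigma)$, if there is one. A pair that is wrong only in $i$ never qualifies, because of the component $z'$. Given the transmitted codeword of the first user, any other has a distribution at most twice the uniform one. Markov's inequality, \eqref{flat} and \eqref{outputs} now bound the expected error probability by
\begin{multline}\label{rc}
\Pr\{S<n(C-\sigma)\}+\big(2M_XM_Y2^{k}+M_Y2^n\big)2^{-n(C-\sigma)}\\
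\le\Pr\{S<n(C-\sigma)\}+10\cdot2^{k-n(\delta-\sigma)}.
\end{multline}

If $R_X<R^*$, then for each $\sigma>0$ there is a model with bad fraction below $\sigma$ and marked fraction above $R_X-R_0$. Disjoint copies, padded with isolated vertices, give such models of every large size. The first term in \eqref{rc} is then zero, so $E\ge\delta-2\sigma$. Let $\sigma\to0$.

For any $R_X\le R_0+1$, use a model with no edges. Then $\log|\mathcal A|\ge n(R_0+3)$. The inputs are independent over time and all tests have mean zero, so \eqref{outputs} and \eqref{rc} hold with $k=0$. For $\sigma=\delta/2$, Hoeffding's inequality bounds the first term by $\exp(-n\delta^2/8)$. Hence $E\ge\delta^2/8$.
\end{proof}

We turn to the converse. In a pair of random inputs, the two members are always taken to be independent. Given a tile sequence $\ell_1,\dots,\ell_n$, let $\bar\bX$ be obtained from $\bX$ by replacing each symbol whose tile is not $\ell_t$ by a fixed symbol with tile $\ell_t$. Define $\bar\bY$ in the same way. Let $\xi=(x_e(t))$ and $\eta=(y_e(t))$ be the vectors of feature signs of $\bar\bX$ and $\bar\bY$.

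\begin{definition}
A pair $(\bX,\bY)$ with output $\bZ$ is \emph{$\varepsilon$-tight} for the tile sequence if each of the following is at most $\varepsilon n$:
\begin{itemize}
\item[(i)] the expected number of replaced symbols in $\bX$ and $\bY$;
\item[(ii)] $|\Ex\xi|^2+|\Ex\eta|^2$;
\item[(iii)] the divergence of $P_{\bZ}$ from the uniform distribution.
\end{itemize}
\end{definition}

Note that (i) and (ii) alone give
\begin{equation}\label{mean}
|\Ex S(\bX,\bY)-nC|=O(\varepsilon n).
\end{equation}

\begin{lemma}\label{tight}
Every pair satisfies $I(\bX\bY\wedge\bZ)\le nC$. If $I(\bX\bY\wedge\bZ)\ge n(C-\varepsilon)$, the pair is $O(\varepsilon)$-tight for some tile sequence. If a pair $(\bX',\bY)$ or $(\bX,\bY')$ satisfies the same inequality, it is $O(\varepsilon)$-tight for the same sequence.
\end{lemma}

\begin{proof}
Fix $t$, and let $p_\ell,q_\ell$ be the distributions of the two tiles. Let $\ell_t$ maximize $p_\ell q_\ell$, and write the maximum as $1-\varepsilon_t$. The tiles agree with probability
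\[
\sum_\ell p_\ell q_\ell\le\sqrt{1-\varepsilon_t}\,\sum_\ell\sqrt{p_\ell q_\ell}\le1-\varepsilon_t/2.
\]
Put $m_e=\Ex x_e(t)$ and $m'_e=\Ex y_e(t)$. A replacement occurs at time $t$ with probability $\varepsilon_t$, so
\[
\Ex d(X_t,Y_t)\le C(1-\varepsilon_t/2)+\sum_e\lambda_em_em_e'+2\varepsilon_t .
\]
Let $D_t$ be the divergence of $(r_t,b_t)$ from uniform. By Pinsker's inequality, $D_t\ge\frac1{2T}\sum_r(\Ex[b_t|r_t=r])^2$. Replacement changes each of these squares by at most $4\varepsilon_t$. Keeping only the tests $a_e$, we get
\[
D_t\ge\frac1{8T}\sum_e(m_e+m_e')^2-2\varepsilon_t.
\]
Since $\lambda_e\le1/(8T)$ and $C\ge8$, it follows that
\[
\Ex d(X_t,Y_t)-\tfrac12D_t\le C-\varepsilon_t-\tfrac12\sum_e\lambda_e\big(m_e^2+m_e'^2\big).
\]
Let $D\ge\sum_tD_t$ be the divergence in (iii). By \eqref{flat}, $I(\bX\bY\wedge\bZ)=\Ex S-D$. Hence
\[
nC-I(\bX\bY\wedge\bZ)\ge\tfrac12D+\sum_t\varepsilon_t+\tfrac12\min_e\lambda_e\cdot\big(|\Ex\xi|^2+|\Ex\eta|^2\big),
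\]
which proves the first two assertions. If two pairs share a member, then by (i) their tile sequences differ in $O(\varepsilon n)$ places. Changing these places changes (i) and (ii) by $O(\varepsilon n)$.
\end{proof}

The next lemma is the core of the argument. Transferring correlations from the output to the inputs, as in its first step, is also an ingredient of the second-order converse in~\cite{YT}.

\begin{lemma}\label{rigid}
For every $R>R^*$ there is $\varepsilon>0$ with the following property, for all $n$. If $(\bX,\bY)$, $(\bX',\bY)$ and $(\bX,\bY')$ are $\varepsilon$-tight for one tile sequence and $H(\bX)\ge nR$, then $\Var S(\bX',\bY')\ge\varepsilon n$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\varepsilon\to0$, to which $o(\cdot)$ will refer. We show that $H(\bX)\le nR^*+o(n)$, which is a contradiction. Write $A\approx B$ for $\|A-B\|_1=o(n)$.

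\step{Step 1: second moments.} Send $(\bar\bX,\bar\bY)$ through the channel. By (i), (iii) and Marton's inequality, the resulting pairs $(r_t,b_t)$ can be coupled with independent uniform pairs $(r_t^\circ,b_t^\circ)$, with $o(n)$ expected disagreements. For a test $O$ of the tile $\ell_t$, let $O(t)$ be its value on $(\bar\bX,\bar\bY)$, and put
\[
\hat O(t)=T\,b_t\,1\{r_t\text{ is the index of }O\}.
\]
Define $\hat O^\circ(t)$ likewise. Given the inputs, the variables $\hat O(t)$ have means $O(t)$ and are independent for different $t$. For distinct tests at the same time, their product is zero. Also $\sum_{t,O}\Ex(\hat O(t)-\hat O^\circ(t))^2=o(n)$. Comparing first and second moments, with the help of (M1), gives
\begin{equation}\label{white}
\sum_{t,O}|\Ex O(t)|=o(n),\qquad \Big(1\{t\ne j\}\,\Ex\,O(t)O'(j)\Big)_{(t,O),(j,O')}\approx0 .
\end{equation}

Let $K_X=\Ex\xi\xi^{\mathsf T}$, $K_Y=\Ex\eta\eta^{\mathsf T}$ and $a=(\xi+\eta)/2$. The second statement in \eqref{white} controls the entries of $\Ex aa^{\mathsf T}$ at different times. The first, for the tests $a_{ef}$, controls the off-diagonal entries at equal times. Condition (ii) controls the diagonal. Thus $\Ex aa^{\mathsf T}\approx\frac12I$, and by (ii) again,
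\begin{equation}\label{sum}
K_X+K_Y\approx2I.
\end{equation}
The same holds for the other two tight pairs. So $K_{X'}\approx K_X$ and $K_{Y'}\approx K_Y$.

\step{Step 2: a reflection for each feature.} Regard $S-\Ex S$ as the kernel of an operator from $L^2(P_{\bY'})$ to $L^2(P_{\bX'})$. Its rank is $O(n)$, and its squared Hilbert--Schmidt norm is $\Var S(\bX',\bY')=o(n)$. So its trace norm is $o(n)$. By \eqref{mean}, the same is true of $S-nC$. Replacing symbols at time $t$ changes the kernel by one of bounded rank, whose Hilbert--Schmidt norm is at most a constant times the square root of the replacement probability. These changes total $o(n)$ in trace norm.

After the replacements, the kernel is $\xi'^{\mathsf T}\Lambda\eta'$, where $\xi',\eta'$ are the feature vectors of $\bX',\bY'$ and $\Lambda$ is diagonal with entries $\lambda_e$. By polar decomposition, its trace norm is
\begin{equation}\label{fid}
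\|K_{X'}^{1/2}\Lambda K_{Y'}^{1/2}\|_1=o(n).
\end{equation}

Let $I+J$ be $K_X$ with its eigenvalues truncated at $2$. By \eqref{sum} and $K_Y\succeq0$, the part removed has trace $o(n)$. Thus $-I\preceq J\preceq I$ and
\begin{equation}\label{KJ}
K_X\approx I+J,\qquad K_Y\approx I-J.
\end{equation}
By (M1), (M3) and \eqref{fid}, $(I+J)^{1/2}\Lambda(I-J)^{1/2}\approx0$, and hence $(I+J)\Lambda(I-J)\approx0$. The antisymmetric and symmetric parts of this relation give $J\Lambda\approx\Lambda J$ and $J\Lambda J\approx\Lambda$. Therefore $J^2\approx I$.

The finitely many $\lambda_e$ are distinct, so we may delete the blocks of $J$ between different features. We may then round the eigenvalues of each remaining block to $\pm1$. Both changes preserve \eqref{KJ}. Now $J=\bigoplus_eJ_e$, where $J_e$ is a symmetric orthogonal matrix indexed by the times at which $e$ is present. Since $K_X$ has unit diagonal, $\sum_t|J_e(t,t)|=o(n)$ by (M2). Also
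\[
\Ex|J\xi-\xi|^2=2\tr\big((I-J)K_X\big)=o(n),
\]
and similarly $\Ex|J\eta+\eta|^2=o(n)$. With $\tilde a=(\xi-\eta)/2$, this gives
\begin{equation}\label{swap}
\Ex|Ja-\tilde a|^2=o(n).
\end{equation}
Finally, set the diagonal of $J$ to zero. Then \eqref{KJ} and \eqref{swap} still hold, the rows have length at most $1$, and the operator norm is at most $2$.

\step{Step 3: the reflections are matchings.} Fix a colour $c$ and one of its slots $s$. Call the features $c',c'',s$ simply $1,2,3$, write $\theta=\theta_s$, and let $t,j$ range over the times at which $c$ is a port. Let $\zeta_t$ be $|\Ex y_1(t)|$ plus the total variation distance of $(x_1,x_2,x_3)(t)$ from uniform. Then $\sum_t\zeta_t=o(n)$. Indeed, the first moments are controlled by (ii), and the second by \eqref{KJ} and (M2). The third is controlled by \eqref{white}, since $\Ex\theta=\frac12\Ex[x_1x_2x_3](1+\Ex y_1)$.

Put
\[
L_k(t)=\sum_jJ_k(t,j)\,\hat a_k(j),\qquad L_{kl}(t)=\sum_jJ_k(t,j)J_l(t,j)\,\hat a_{kl}(j),
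\]
\[
Q(t)=\hat\theta(t)\,\big(L_1L_2L_3+L_{12}L_3+L_{13}L_2+L_{23}L_1\big)(t),
\]
and let $\Pi(t,j)=J_1(t,j)J_2(t,j)J_3(t,j)$. In the expansion of $L_1L_2L_3$, only triples of distinct times survive. The other three products supply the triples with exactly two equal times. Therefore
\begin{equation}\label{cubic}
\Ex[Q(t)\,|\,\bX,\bY]=\theta(t)\Big(\prod_{k=1}^3(J_ka_k)(t)-\sum_j\Pi(t,j)\,(a_1a_2a_3)(j)\Big).
\end{equation}
The corresponding variable $Q^\circ(t)$ has mean zero, because $\hat\theta^\circ(t)$ has mean zero and is independent of the other factors.

Let $\mathcal E_t$ be the event, determined by the inputs, that $|(J_ka_k)(t)|\le2$ for $k=1,2,3$. By \eqref{swap}, $\sum_t\Pr(\mathcal E_t^c)=o(n)$. The factors $\hat\theta$ and $L_{kl}$ are bounded. Given inputs in $\mathcal E_t$, each $L_k(t)$ has bounded mean and is a combination of independent bounded variables with a coefficient vector of length at most $1$. So its sixth moment is bounded. The same bounds hold for the circled variables. Each factor differs from its circled version by $o(n)$ in mean square, summed over $t$. Replacing the factors one at a time and using H\"older's inequality, we obtain
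\begin{equation}\label{Qsmall}
\sum_t\big|\Ex\,Q(t)1_{\mathcal E_t}\big|=o(n).
\end{equation}

The absolute row and column sums of $\Pi$ are at most $1$. So \eqref{swap}, \eqref{cubic} and \eqref{Qsmall} give
\[
\sum_t\Ex\,(\theta\tilde a_1\tilde a_2\tilde a_3)(t)\le\sum_{t,j}|\Pi(t,j)|\ \Ex\,|\theta(t)|\,|(a_1a_2a_3)(j)|+o(n).
\]
The expectation on the left is the probability that $y_1(t)=1$ and $x_k(t)=-y_k(t)$ for $k=1,2,3$. The one on the right is the probability that $y_1(t)=1$ and $x_k(j)=y_k(j)$ for $k=1,2,3$. As the users are independent, these equal $\frac1{16}+O(\zeta_t)$ and $\frac1{16}+O(\zeta_t+\zeta_j)$. Hence
\[
p_t:=\sum_j|\Pi(t,j)|=1-o(1)\qquad\text{for almost all }t.
\]
For such $t$, some $j$ has $|J_1(t,j)|\ge p_t$, and the other times contribute at most $\sqrt{1-p_t^2}$ to $p_t$. So all three $|J_k(t,j)|$ are $1-o(1)$.

The matrix $J_1=J_{c'}$ is common to all slots of $c$. Thus almost every $t$ with port $c$ has a unique \emph{$c$-partner} $j\ne t$, with $|J_e(t,j)|=1-o(1)$ for all features $e$ of $c$. The other entries of these rows are $o(1)$, and partnership is symmetric. By \eqref{KJ} and (M2), after discarding $o(n)$ partnerships,
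\begin{equation}\label{copy}
|\Ex x_e(t)x_e(j)|=1-o(1),\qquad|\Ex y_e(t)y_e(j)|=1-o(1)
\end{equation}
for all $c$-partners $t,j$ and all features $e$ of $c$. Join $c$-partners by an edge if $c$ is outgoing at one of them and incoming at the other. This defines a model.

\step{Step 4: the wires form triangles.} Say that wires $\alpha$ at $t$ and $\beta$ at $j$ \emph{share} a slot if both contain it and $t,j$ are partners for its colour. Give an out-slot weight $2$ and an in-slot weight $1/2$. Consider any collection of pairs of wires at different times, in which each wire occurs a bounded number of times. We claim that almost all its pairs satisfy
\begin{equation}\label{wires}
\Ex\,w_\alpha w_\beta=\sum_{\text{shared slots}}\pm(\text{weight in }\alpha)(\text{weight in }\beta)+o(1).
\end{equation}
Indeed, $\Ex\chi_\alpha\chi_\beta=o(1)$ for almost all pairs, by \eqref{white} and (M2). Expand this product and use the independence of the users. A term containing one $w$ and one $\tau$ has a factor $\Ex y_s$, which is $o(1)$ for almost all pairs by (ii). A term $\Ex\tau_s(t)\tau_{s'}(j)$ has the factor $\Ex y_s(t)y_{s'}(j)$. By \eqref{KJ} and (M2), for almost all pairs this is $o(1)$ unless $s=s'$ is shared. In that case the term is $\pm1+o(1)$ by \eqref{copy}. This proves \eqref{wires}.

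For almost every $\alpha$, there is a wire $\beta$ sharing the out-slot of $\alpha$. If this were also the out-slot of $\beta$, then \eqref{wires} would give $|\Ex w_\alpha w_\beta|\ge4-\frac14-o(1)$, which is impossible. So almost every wire has a successor. Since the successor map is injective, almost every wire also has a second successor.

Let $\alpha$ lie at a vertex of phase $p$. The colours of the (in, out) slots of $\alpha$, $\alpha^+$ and $\alpha^{++}$ have phases $(p-1,p)$, $(p,p+1)$ and $(p+1,p-1)$. Thus $\alpha$ and $\alpha^+$ share exactly one slot, and \eqref{wires} gives
\begin{equation}\label{wcopy}
|\Ex\,w_\alpha w_{\alpha^+}|=1-o(1)\qquad\text{for almost all }\alpha.
\end{equation}
It follows that $|\Ex w_\alpha w_{\alpha^{++}}|=1-o(1)$ for almost all $\alpha$. These two wires are at different times, so by \eqref{wires} they share a slot. By the phases, it is the in-slot of $\alpha$ and the out-slot of $\alpha^{++}$. That is, $\alpha^{+++}=\alpha$. The model therefore has $o(n)$ bad vertices, and so at most $\gamma n+o(n)$ marked ones.

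\step{Step 5: entropy.} By \eqref{copy} and \eqref{wcopy}, almost all feature signs of $\bar\bX$ fall into pairs, and almost all wire signs into triples, each of entropy at most $1+o(1)$. By (i), $H(\bX)\le H(\bar\bX)+o(n)$. Hence, by \eqref{count},
\[
H(\bX)\le\sum_t\Big(\frac{F_{\ell_t}}2+\frac{K_{\ell_t}}3+L_{\ell_t}\Big)+o(n)\le n(R_0+\gamma)+o(n).\qedhere
\]
\end{proof}

To pass from variance to an error exponent, we need Lemma~\ref{rigid} on every large rectangle of the code. This is arranged by expurgating the codebooks individually, in the manner of~\cite{NAP}.

\begin{lemma}\label{converse}
For each $R_X\in(R^*,R_0+1]$ there are $A<\infty$ and $\delta_0>0$ such that $E(R_X,C-R_X-\delta)\le A\delta^2$ for $0<\delta\le\delta_0$.
\end{lemma}

\begin{proof}
Choose $R\in(R^*,R_X)$ and take $\varepsilon$ from Lemma~\ref{rigid}. Fix a small $\delta$. It suffices to consider sequences of codes with at least the given rates, with $n\to\infty$ and $P_e\to0$. Below, $n$ is large, and $c_1,\dots,c_4$ are positive constants depending only on $W$.

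Keep those messages of each user whose error probability, averaged over the other user's messages, is at most $2P_e$. At least half of each codebook remains. In the remaining code, every message has error probability at most $4P_e$, averaged over the other user's messages. Let $\mu_0$ be the uniform distribution on its $M\ge2^{n(C-\delta)}/4$ message pairs, and let $\bX,\bY$ be the corresponding codewords. By Fano's inequality, $H(\bX)\ge nR$.

Define the \emph{loss} of a nonempty rectangle $\mathcal I\times\mathcal J$ of message pairs as $\mathcal L=\log(M/|\mathcal I||\mathcal J|)$. Let $\bX',\bY'$ be the codewords of uniform messages from $\mathcal I$ and $\mathcal J$. Restricting only one of the two codebooks leaves the error probability at most $4P_e$. So by Fano's inequality, each of $(\bX,\bY)$, $(\bX',\bY)$ and $(\bX,\bY')$ has mutual information at least $n(C-2\delta)-\mathcal L$ with its output. Lemma~\ref{tight}, equation \eqref{mean} and Lemma~\ref{rigid} give, for every rectangle,
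\begin{equation}\label{rect}
\begin{aligned}
&|\Ex S(\bX',\bY')-nC|\le c_1(\delta n+\mathcal L),\\
&\Var S(\bX',\bY')\ge\varepsilon n\qquad\text{if }\ c_2(\delta+\mathcal L/n)\le\varepsilon.
\end{aligned}
\end{equation}

For $\rho>0$, let $\mu_\rho(i,j)$ be proportional to $\exp(-\rho S(\bx_i,\by_j))$. We write $\mu_\rho$ as a mixture of rectangles, by the device of Edwards and Sokal~\cite{ES}. Recall that $0\le d\le C+1$. Draw $(i,j)$ from $\mu_\rho$. Independently at each time, reveal the two input symbols $(x,y)$ with probability $1-\exp(-\rho(C+1-d(x,y)))$. Let $\Theta$ record the revealed times and symbols. At an unrevealed time, the weight $\exp(-\rho d)$ multiplied by the probability of not being revealed is constant. So, given $\Theta$, the pair $(i,j)$ is uniform on the rectangle of pairs consistent with $\Theta$. Its expected loss is
\[
\Ex\mathcal L=D(\mu_\rho\|\mu_0)+I\big((i,j)\wedge\Theta\big)\le c_3\rho n.
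\]
Here the first term is at most $\rho n(C+1)/\ln2$. For the second, put $p=1-\exp(-\rho(C+1))$, and compare each coordinate of $\Theta$ with the distribution that reveals a uniform element of $\X\times\Y$ with probability $p$. Given $(i,j)$, the divergence per coordinate is at most $p\log(|\X||\Y|)-\log(1-p)=O(\rho)$.

Let $\Delta=n(C-2\delta)-S$ and $\Gamma(\rho)=\ln\Ex_{\mu_0}\exp(\rho\Delta)$. Then $\Gamma'(\rho)$ and $\Gamma''(\rho)$ are the mean and variance of $\Delta$ under $\mu_\rho$. Condition on $\Theta$, apply \eqref{rect}, and use Markov's inequality for $\mathcal L$. For all $\delta,\rho$ below a positive bound depending only on $\varepsilon$ and $W$, we get
\[
|\Gamma'(\rho)|\le c_4(\delta+\rho)n,\qquad\Gamma''(\rho)\ge\varepsilon n/2 .
\]
Take $\rho=8c_4\delta/\varepsilon$, with $\delta$ so small that these estimates hold up to $2\rho$. Then
\[
\Gamma(\rho)\ge n\big(\varepsilon\rho^2/4-c_4\delta\rho\big)=c_4\delta\rho n\ge\ln2,\qquad \exp\Gamma(2\rho)\le2^{A\delta^2n},
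\]
where $A$ depends only on $\varepsilon$ and $W$. By the Cauchy--Schwarz inequality,
\[
1\le\exp\Gamma(\rho)-1\le\Ex_{\mu_0}\big[\exp(\rho\Delta)\,1\{\Delta>0\}\big]\le\big(2^{A\delta^2n}\mu_0\{\Delta>0\}\big)^{1/2}.
\]
Thus $\mu_0\{\Delta>0\}\ge2^{-A\delta^2n}$.

On the other hand, by \eqref{flat}, the probability that $\Delta>0$ and decoding is correct is at most
\[
\frac1M\sum_{i,j}|D_{ij}|\,2^{n(C-2\delta)}|\Z|^{-n}\le4\cdot2^{-n\delta}.
\]
Hence $4P_e\ge2^{-A\delta^2n}-4\cdot2^{-n\delta}$. This proves the lemma once $\delta_0<1/A$.
\end{proof}

\begin{theorem}\label{main}
There is a two-user MAC $W$ with finite alphabets and rational transition probabilities, together with integers $C,R_0$ and a real number $R^*\in(R_0,R_0+1)$, such that the following hold.
\begin{enumerate}
\item[(a)] The sum capacity is $C$, and the segment $\{(R_X,C-R_X):R_0\le R_X\le R_0+1\}$ lies on the boundary of the capacity region.
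\item[(b)] If $R_0\le R_X<R^*$, then $E(R_X,C-R_X-\delta)\ge\delta$ for all $0<\delta\le1$.
\item[(c)] If $R^*<R_X\le R_0+1$, there are $A<\infty$ and $\delta_0>0$, depending on $R_X$, such that
\[
\delta^2/8\le E(R_X,C-R_X-\delta)\le A\delta^2\qquad\text{for }0<\delta\le\delta_0.
\]
\item[(d)] Arbitrarily accurate approximations to $R^*$ suffice to decide the halting problem, and $R^*$ is not upper semicomputable.
\end{enumerate}
\end{theorem}

\begin{remark}
The channel has very large alphabets and some zero transition probabilities. The theorem does not exclude formulas for other channels, or for generic ones.
\end{remark}

\begin{proof}
Take the channel of Definition~\ref{channel}. Parts (a)--(c) follow from Lemmas~\ref{direct}, \ref{tight} and~\ref{converse}.

For (d), suppose we can approximate $\gamma=R^*-R_0$. To decide whether machine $m$ halts, run all machines in parallel, and add up the weights $\gamma_k$ of those seen to halt. Stop when this sum is verified to exceed $\gamma-\gamma_m$, which eventually happens. If machine $m$ has not halted by then, it never will. So $\gamma$ is not computable. The same partial sums approximate $\gamma$ from below, so it is not upper semicomputable either.
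\end{proof}

We now compare $E$ with the bounds that any algorithm could provide. Write $E_\delta(R_X)$ for $E(R_X,C-R_X-\delta)$.

\begin{theorem}\label{uncomputable}
Let $W$ be the channel of Theorem~\ref{main}. Fix rationals $\delta_1\in(0,1]$, $B\ge1$ and $\kappa\in[0,1)$. Let $\mathcal D$ be the set of rational pairs $(R_X,\delta)\in[R_0,R_0+1]\times(0,\delta_1]$.
\begin{enumerate}
\item[(a)] No upper semicomputable function $\bar E$ satisfies $E_\delta(R_X)\le\bar E(R_X,\delta)\le B\delta^{-\kappa}E_\delta(R_X)$ throughout $\mathcal D$. In particular, no computable sequence of upper bounds converges to $E$.
\item[(b)] No algorithm estimates $E_\delta(R_X)$ within a factor $B\delta^{-\kappa/2}$ throughout $\mathcal D$. In particular, none does so within a constant factor.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\bar E$ exists. The number $R^*$ is irrational. So by Theorem~\ref{main}(b) and (c), a rational $R_X\in[R_0,R_0+1]$ exceeds $R^*$ if and only if $\bar E(R_X,\delta)<\delta$ for some rational $\delta\in(0,\delta_1]$. The rationals above $R^*$ could then be enumerated, contrary to Theorem~\ref{main}(d). This proves (a). An estimate as in (b), multiplied by $B\delta^{-\kappa/2}$, would contradict (a) with $B^2$ in place of $B$.
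\end{proof}

Thus every computable lower bound, and every computable upper bound, misses the reliability function of this one channel by an unbounded factor near capacity. This covers any expression obtained by taking finitely many maxima and minima of computable continuous functions over probability simplices, whatever finite number of letters or auxiliary variables it uses. The statement concerns $E$ as a function of the rates; we do not identify an individual rate pair at which its value is an uncomputable number.

It is instructive to return to a single sender. There, the codewords can be restricted to one type at no cost in rate. This fixes the analogue of $S$ for all of them, and reduces the sphere packing bound to a finite-dimensional optimization. With two senders, $S$ depends on the joint type of two codewords, and it has to be controlled on a product of two codebooks. For the channel above, the largest rate of the first user at which this can be done without losing sum rate is the uncomputable number $R^*$.

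\end{document}
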